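# A short proof of the decomposition theorem for elastic traffic

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of Kelly's theorem on charging and rate control, in the corrected form due to Johari and Kelly. The theorem concerns a finite network whose users have increasing, strictly concave and continuously differentiable utilities. It asserts that users' charges and the network's rates and prices can be in equilibrium, that the equilibrium charges and rates are unique, and that these rates maximize aggregate utility. The proof covers the whole statement, including alternative routes, users who pay nothing and optimality in the dual problem. It uses compactness and elementary calculus, and assumes no theorem on Lagrange multipliers, duality, separation or fixed points.

## 1 Introduction

This paper revisits the result of Kelly [8] that a network can maximize aggregate utility by letting users choose what to pay and sharing capacity by weighted proportional fairness. As first published, the result admitted spurious equilibria in which nobody pays. Johari and Kelly [6] removed them by requiring the prices to solve a dual problem. Our purpose is to prove their Theorem 2, with its hypotheses and conclusions unchanged, by simpler means.

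The closest earlier work is the proof in [6], the simplest proof of the full statement known to us. It obtains multipliers for the system problem from the general theory of convex optimization, and matches the resulting optimality conditions with those of the users and the network. For the converse it uses Lagrangian duality to produce a second rate vector, which is then identified with the given one. Johari and Tsitsiklis [7] present the case of a single resource. Kelly and Yudovina [10, Chapter 7] give a Lagrangian proof of a version with one route per user, infinite marginal utility at zero and no dual problem.

Section 2 sets out the model. Section 3 constructs prices for the resources by minimizing a sum of squares. The lemma proved there is a case of linear programming duality, several proofs of which are reviewed by von Stengel [11]. The method is also classical: Brown and von Neumann [3] use sums of squared positive parts to solve matrix games, and Dax [4] proves Farkas' lemma from a least squares residual. The delicate point in such a proof is usually that the minimum is attained. Here the data are non-negative, and a truncation settles it.

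Section 4 proves the theorem. For existence, a single use of $\log u\le u-1$ solves the network's problem and its dual together. For the converse, rescaling the prices shows that the value of the capacity equals the sum of the charges, and the usual argument for the first welfare theorem [2] finishes the proof. The equality of value and spending is familiar from the markets of Eisenberg and Gale [5]. The charges we construct are those used for user adaptation by Kelly, Maulloo and Tan [9]; see also [1]. Our contribution is the combination of these devices into a complete proof that needs none of the general theory.

## 2 The model

We use the model and notation of [8]. There are finite sets $J$ of *resources*, $R$ of *routes* and $S$ of *users*. Resource $j$ has a finite capacity $C_j\ge0$. Each route $r$ is a non-empty subset of $J$ and serves exactly one user $s(r)$; a user may have several routes. The $0$–$1$ matrices $A$ and $H$ record this structure: $A_{jr}=1$ exactly when $j\in r$, and $H_{sr}=1$ exactly when $s=s(r)$.

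Route flows $y$ give the users rates $Hy$ and place loads $Ay$ on the resources. The set of feasible rate vectors is therefore

$$X=\{Hy:\ y\ge0,\ Ay\le C\}.$$

It is convex and contains $0$. It is compact, since every route uses a resource of finite capacity.

User $s$ has a utility function $U_s$ that is increasing, strictly concave and continuously differentiable on $[0,\infty)$. Its derivative is positive everywhere, because $U_s'(\xi)>U_s(\xi+1)-U_s(\xi)\ge0$. The problem to be decomposed is the following.

$SYSTEM(U,H,A,C)$:

$$\text{maximize}\quad\sum_{s\in S}U_s(x_s)\qquad\text{over}\quad x\in X.$$

This has exactly one solution, by compactness and strict concavity.

Now attach a price $\lambda_s$ to each user and a price $\mu_j$ to each resource, and let

$$P=\{(\lambda,\mu):\ \lambda\ge0,\ \mu\ge0,\ \lambda^TH\le\mu^TA\}.$$

The last constraint says that $\lambda_{s(r)}\le\sum_{j\in r}\mu_j$ for every route $r$. The set $P$ is closed under multiplication by positive scalars. If $(\lambda,\mu)\in P$, $y\ge0$ and $Ay\le C$, then $\lambda^THy\le\mu^TAy\le\mu^TC$. Thus

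$$\lambda^Tx\le\mu^TC\qquad\text{for all }x\in X,\ (\lambda,\mu)\in P. \tag{1}$$

In words, revenue never exceeds the value of the capacity.

## 3 Prices for resources

When revenue is maximal, the resources can be priced so that (1) is an equality. Write $a^+=\max(a,0)$. The function $(a^+)^2=a\,a^+$ is differentiable, with derivative $2a^+$.

**Lemma.** *Let $\lambda\ge0$, and suppose that $x$ maximizes $\lambda^Tx$ over $X$. Then there is a vector $\mu$ with $(\lambda,\mu)\in P$ and $\mu^TC=\lambda^Tx$.*

*Proof.* For $\mu\ge0$ put

$$v_r=\Big(\lambda_{s(r)}-\sum_{j\in r}\mu_j\Big)^+,\qquad t=(\mu^TC-\lambda^Tx)^+,\qquad\Phi(\mu)=\sum_{r\in R}v_r^2+t^2.$$

If some $\mu_j$ exceeds $\Lambda=\max_s\lambda_s$, then lowering it to $\Lambda$ leaves $v$ unchanged and does not increase $t$. So a point $\mu$ that minimizes $\Phi$ over the cube $[0,\Lambda]^J$ minimizes it over all $\mu\ge0$. Fix such a point.

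The partial derivative $\partial\Phi/\partial\mu_j=2(tC-Av)_j$ is non-negative there, and is zero if $\mu_j>0$. Hence

$$Av\le tC,\qquad\mu^TAv=t\,\mu^TC. \tag{2}$$

Write $x=Hy$ with $y\ge0$ and $Ay\le C$. Then $A(y+v)\le(1+t)C$, so $(x+Hv)/(1+t)\in X$, and the maximality of $x$ gives $\lambda^THv\le t\,\lambda^Tx$. Using $(a^+)^2=a\,a^+$ and then the equality in (2),

$$\Phi(\mu)=(\lambda^TH-\mu^TA)v+t(\mu^TC-\lambda^Tx)=\lambda^THv-t\,\lambda^Tx\le0.$$

Therefore $v=0$ and $t=0$; that is, $(\lambda,\mu)\in P$ and $\mu^TC\le\lambda^Tx$. The reverse inequality is (1). □

## 4 The decomposition

We recall the three problems of [6]. A user who faces a price $\lambda_s>0$ and pays a charge $m_s$ per unit time obtains the rate $m_s/\lambda_s$.

$USER_s[U_s;\lambda_s]$:

$$\text{maximize}\quad U_s\Big(\frac{m_s}{\lambda_s}\Big)-m_s\qquad\text{over}\quad m_s\ge0.$$

By a change of variable, the charge $m_s=\lambda_sx_s$ solves this problem if and only if

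$$x_s\ \text{ maximizes }\ U_s(\xi)-\lambda_s\xi\ \text{ over }\ \xi\ge0. \tag{3}$$

Given charges $m\ge0$, let $\mathcal B(m)=\{s\in S:m_s>0\}$. The network chooses its rates and prices through the next two problems, in which $\log0=-\infty$ and an empty sum is zero.

$NETWORK[H,A,C;m]$:

$$\text{maximize}\quad\sum_{s\in\mathcal B(m)}m_s\log x_s\qquad\text{over}\quad x\in X.$$

$DUAL[H,A,C;m]$:

$$\text{maximize}\quad\sum_{s\in\mathcal B(m)}m_s\log\lambda_s-\mu^TC\qquad\text{over}\quad(\lambda,\mu)\in P.$$

A vector $\lambda$ is said to solve the last problem when it is the first member of a maximizing pair.

**Theorem** (Johari and Kelly [6]). *Under the assumptions of Section 2 there are vectors $m$, $\lambda$ and $x$, indexed by $S$, such that*

*(i) $m_s$ solves $USER_s[U_s;\lambda_s]$ for every $s$;*

*(ii) $\lambda$ solves $DUAL[H,A,C;m]$, and every $\lambda_s$ is positive;*

*(iii) $x$ solves $NETWORK[H,A,C;m]$;*

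*(iv) $m_s=\lambda_sx_s$ for every $s$.*

*All triples with these properties have the same $m$ and the same $x$, and this $x$ solves $SYSTEM(U,H,A,C)$.*

*Proof.* Let $x$ solve $SYSTEM(U,H,A,C)$, and set $\lambda_s=U_s'(x_s)>0$ and $m_s=\lambda_sx_s$. Then (iv) holds. Concavity gives (3), and hence (i).

For any $x^*\in X$, the derivative of aggregate utility at $x$ along the segment towards $x^*$ is $\lambda^T(x^*-x)$, and this cannot be positive. So the Lemma applies, and gives $\mu$ with $(\lambda,\mu)\in P$ and $\mu^TC=\sum_sm_s$. For any $x^*\in X$ and $(\lambda^*,\mu^*)\in P$, the inequality $\log u\le u-1$ and then (1) give

$$\sum_{s\in\mathcal B(m)}m_s\log\frac{\lambda_s^*x_s^*}{\lambda_sx_s}\ \le\ \sum_{s\in\mathcal B(m)}(\lambda_s^*x_s^*-m_s)\ \le\ (\mu^*)^TC-\mu^TC. \tag{4}$$

Taking $x^*=x$ in (4) proves (ii). Taking $(\lambda^*,\mu^*)=(\lambda,\mu)$ proves (iii).

Conversely, let $(m,\lambda,x)$ satisfy (i)–(iv), and let $(\lambda,\mu)$ be a maximizing pair for $DUAL[H,A,C;m]$. For $\theta>0$ the pair $(\theta\lambda,\theta\mu)$ lies in $P$, and its objective value is a constant plus $(\sum_sm_s)\log\theta-\theta\,\mu^TC$. The derivative must vanish at $\theta=1$, so

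$$\mu^TC=\sum_{s\in S}m_s=\lambda^Tx. \tag{5}$$

Conditions (i) and (iv) give (3). Hence, for every $x^*\in X$,

$$\sum_{s\in S}\big(U_s(x_s^*)-U_s(x_s)\big)\ \le\ \lambda^Tx^*-\lambda^Tx\ \le\ \mu^TC-\lambda^Tx\ =\ 0, \tag{6}$$

by (3), (1) and (5) in turn. Since $x\in X$ by (iii), $x$ is the unique solution of $SYSTEM(U,H,A,C)$. Finally, (3) forces $\lambda_s=U_s'(x_s)$ whenever $x_s>0$. Thus $m_s=x_sU_s'(x_s)$ for every $s$, and $m$ is unique too. □

The same lines prove the decomposition by price per unit flow [8, Theorem 1]. At the prices $\lambda_s=U_s'(x_s)$ the system optimum satisfies (3) and maximizes revenue over $X$. At any prices, a vector with these two properties is the system optimum, by the first inequality in (6).

## 5 Concluding remarks

The proof consists of the Lemma, inequality (4) and the scaling that gives (5). It forms no Lagrangian and derives no system of optimality conditions for the network's problem or its dual. The converse needs neither the Lemma nor a second rate vector, and uses (iii) only to know that $x$ is feasible. Equation (5) also explains the correction made in [6]. If nobody pays then $\mu^TC=0$, and since every $\lambda_s$ is positive, (1) permits this only when $X=\{0\}$.

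The Lemma, which we used only for positive $\lambda$, is in that case a consequence of the Theorem, so it is no detour. Given positive $\lambda$ and a revenue-maximizing $x$, take $U_s(\xi)=\lambda_s(1+x_s)\log(1+\xi)$. Then $U_s'(x_s)=\lambda_s$, so $x$ is the system optimum. Let $(\hat\lambda,\hat\mu)$ be a maximizing pair supplied by the Theorem. By (3), $\hat\lambda_s\ge\lambda_s$, with equality where $x_s>0$. Hence $(\lambda,\hat\mu)\in P$, and (5) gives $\hat\mu^TC=\hat\lambda^Tx=\lambda^Tx$.

Utilities such as $\log\xi$ fall outside the assumptions of Section 2, but are covered when $X$ contains a vector $x^\circ$ with all components positive. Suppose the assumptions on $U_s$ hold on $(0,\infty)$, and define $U_s(0)$ and $U_s'(0)$ as limits, possibly infinite. Aggregate utility is upper semicontinuous on $X$ and finite at $x^\circ$, so it has a finite maximum at some $x$. By concavity it is non-increasing along the segment from $x$ to $x^\circ$. If some $U_s'(x_s)$ were infinite, then $x_s=0<x_s^\circ$, and the derivative along that segment would tend to $+\infty$ near $x$, a contradiction. So the prices $\lambda_s=U_s'(x_s)$ are finite, and the proof in Section 4 applies unchanged.
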